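# Entanglement Determines the Confidence Bounds on Quantum Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural estimators of quantum mutual information subtract one variational upper bound from another, so their output bounds the true value from neither side. We ask which bounds can be certified from $N$ copies of a $d$-dimensional state $\rho$ when the measurement may be tailored to $\rho$. For classical data, McAllester and Stratos showed that no lower bound exceeds $2\ln N+O(1)$. We prove that, for $N\ge\ln^2d$, the best lower bound is twice the c-squashed entanglement to within $2\ln N+O(1)$, and the best upper bound is twice the entanglement of assistance to within $\ln N+O(1)$. Both coefficients are optimal. We further determine the upper bound to within an additive constant: it is the expected mutual information of a normalized Wishart matrix with covariance $\rho$ and $N$ degrees of freedom. If the local basis of one party is unknown, the ceiling $2\ln N+O(1)$ returns for every state.

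## I. Introduction

The quantum mutual information $I(\rho)=S(\rho^A)+S(\rho^B)-S(\rho)$ measures the total correlation in a bipartite state. In the worst case it is expensive to learn from copies. Estimating the von Neumann entropy in dimension $d$ takes nearly $d^2$ copies [1, 2]. Even distinguishing zero from constant mutual information takes about $d$ copies, where $d$ is the total dimension [3, 4].

Variational estimators try to avoid this cost by adapting to the state at hand. The classical mutual information neural estimator (MINE) maximizes a Donsker–Varadhan lower bound [5]. Shin, Lee and Jeong [6] introduced a quantum counterpart, QMINE, based on a Gibbs variational principle with restricted rank and trace (see also [7]). Once trained, it gives an upper bound on an entropy from a number of copies polynomial in the rank and the number of qubits. Its estimate of $I(\rho)$ is a difference of two such bounds and has no guarantee in either direction. This suggests a question: *if training were free and perfect, which bounds on $I(\rho)$ could $N$ copies certify?*

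For classical samples, a distribution-free high-confidence lower bound cannot exceed $2\ln N+5$ [8]. This fails for quantum states, since a few successful projections onto a maximally entangled state certify a large mutual information. We determine what replaces it.

Let $\underline I_N(\rho)$ and $\overline I_N(\rho)$ be the best lower and upper confidence bounds, defined in Sec. II. For every state and every $N\ge\ln^2d$, we prove

$$2E_{\rm csq}(\rho)-O(1)\le \underline I_N(\rho)\le 2E_{\rm csq}(\rho)+2\ln N+O(1),\tag{1}$$

$$2E_{\rm A}(\rho)-\ln N-O(1)\le \overline I_N(\rho)\le 2E_{\rm A}(\rho)+O(1).\tag{2}$$

Here $E_{\rm csq}$ is the c-squashed entanglement and $E_{\rm A}$ is the entanglement of assistance. On $n$ qubits, any number of copies between $n^2$ and $2^{o(n)}$ therefore gives the interval $[2E_{\rm csq},2E_{\rm A}]$, up to $o(n)$. Each endpoint is reached by a measurement of the kind QMINE uses, namely one fixed observable measured on each copy.

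At the upper end we also find the full dependence on $N$:

$$\overline I_N(\rho)=\mathbb E\,I(\hat\rho_N)+O(1),\tag{3}$$

where $\hat\rho_N$ is the normalized sample covariance matrix of $N$ Gaussian vectors with covariance $\rho$.

Section II gives definitions and the known results we use. Sections III and IV treat lower and upper bounds. Section V accounts for the copies spent on training. Section VI works out examples, and Sec. VII lists what remains open.

**Note on related work.** The closest result is that of McAllester and Stratos [8]. Their $2\ln N+O(1)$ ceiling is the case $E_{\rm csq}=0$ of Eq. (1), and our proof of that inequality extends their birthday argument. Linear witnesses are known to bound convex roofs [9, 10], and multi-copy witnesses can separate a state from a nonconvex set [11]. Equations (1)–(3) quantify what arbitrary joint measurements add. A different operational meaning of $E_{\rm csq}$, for its regularization, is due to Wakakuwa [12]. Lemma 5 and Theorem 3 extend to every state phenomena known for maximally mixed states [13] and for pseudoentangled ensembles [14]. To our knowledge, Eqs. (1)–(3) are new.

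## II. Preliminaries

### A. Mutual Information and Entanglement

Logarithms are natural. We take $d_A,d_B\ge2$ and $d=d_Ad_B$, so that $0\le I\le\ln d$. For $X\ge0$ with trace $t$, write $\tilde S(X)=tS(X/t)$ and $\tilde I(X)=tI(X/t)$, both zero at $X=0$. The function $\tilde S$ is concave.

An ensemble for $\rho$ is a decomposition $\rho=\sum_xp_x\rho_x$ into states. With $\mathsf X$ the classical label, the chain rule gives $I(A{:}B)-I(A{:}B|\mathsf X)=I(A{:}\mathsf X)-I(A{:}\mathsf X|B)$. Both terms on the right lie in $[0,H(p)]$, so

$$\Big|I(\rho)-\sum_xp_xI(\rho_x)\Big|\le H(p).\tag{4}$$

The c-squashed entanglement [15] and the entanglement of assistance [16] are

$$E_{\rm csq}(\rho)=\tfrac12\min\sum_xp_xI(\rho_x),\qquad E_{\rm A}(\rho)=\max_{\rho_x\ \rm pure}\sum_xp_xS(\rho_x^A).$$

We also define

$$G_k(\rho)=\max_{\operatorname{rank}\rho_x\le k}\sum_xp_x\big[S(\rho_x^A)+S(\rho_x^B)\big],$$

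$$S_k(\rho)=-\operatorname{Tr}\rho\ln(\rho+1/k),\qquad J_k=G_k-S_k.$$

By Carathéodory's theorem and compactness, these extrema are attained, and continuous ensembles give the same values. The functions $-E_{\rm csq}$ and $G_k$ are concave. Moreover $G_k\ge G_1=2E_{\rm A}$ and $S_k\le\ln k$.

Let $\Gamma$ be a $d\times M$ matrix of independent standard complex Gaussians. Put

$$Y=\rho^{1/2}\Gamma/\sqrt M,\qquad W_M(\rho)=YY^\dagger,\qquad \hat\rho_M=W_M(\rho)/\operatorname{Tr}W_M(\rho).$$

Since $\mathbb EW_M=\rho$, the states $\hat\rho_M$ weighted by $\operatorname{Tr}W_M$ form an ensemble for $\rho$. For $M=1$ this is the Scrooge ensemble [17].

### B. Confidence Bounds

Fix $\delta\in(0,1/4]$. Constants in $O(\cdot)$ depend only on $\delta$. We write $\Pr_\sigma$ for probabilities when the input is $\sigma^{\otimes N}$.

**Definition 1.** A *lower confidence bound* is a measurement on $N$ copies, with real outcome $L$, such that $\Pr_\sigma[L>I(\sigma)]\le\delta$ for every state $\sigma$. An *upper confidence bound* $U$ satisfies $\Pr_\sigma[U<I(\sigma)]\le\delta$ for every $\sigma$. Set

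$$\underline I_N(\rho)=\sup\{a:\ \Pr\nolimits_\rho[L\ge a]\ge1-\delta\text{ for some }L\},$$

$$\overline I_N(\rho)=\inf\{a:\ \Pr\nolimits_\rho[U\le a]\ge1-\delta\text{ for some }U\}.$$

The measurement may be designed for $\rho$, but it must remain valid on every input. Since $\delta<1/2$, we have $\underline I_N\le I\le\overline I_N$.

**Lemma 1.** *Let $\sigma$ be a random state and $\eta=\frac12\|\mathbb E\sigma^{\otimes N}-\rho^{\otimes N}\|_1$. If $\eta+\Pr[I(\sigma)>a]<\frac12$, then $\underline I_N(\rho)\le a$. If $\eta+\Pr[I(\sigma)<a]<\frac12$, then $\overline I_N(\rho)\ge a$.*

*Proof.* In the first case, every lower confidence bound satisfies $\Pr_\rho[L>a]\le\eta+\Pr[I(\sigma)>a]+\delta<1-\delta$. The second case is symmetric. ∎

### C. Known Results

**(K1)** [18] The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ satisfies $\sqrt F=\inf_{Z>0}\frac12(\operatorname{Tr}\rho Z^{-1}+\operatorname{Tr}\sigma Z)$.

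**(K2)** [19] If two states on $CD$ have trace distance at most $x\le1$, their conditional entropies $S(C|D)$ differ by at most $2x\ln d_C+g(x)$, where $g(x)=(1+x)\ln(1+x)-x\ln x$.

**(K3)** [20] For a state on $ABE$, measurements $\mathsf X,\mathsf Z$ of $E$ in mutually unbiased bases satisfy $H(\mathsf X|A)+H(\mathsf Z|B)\ge\ln d_E$.

**(K4)** [21] For $1\le p\le2$, Schatten norms satisfy
$$\tfrac12\big(\|V+V'\|_p^2+\|V-V'\|_p^2\big)\ge\|V\|_p^2+(p-1)\|V'\|_p^2.$$

**(K5)** [22] Given $\rho$, one can distinguish $\sigma=\rho$ from $\|\sigma-\rho\|_2>x$, with any fixed error probability, using $O(1/x^2)$ copies of $\sigma$.

**(K6)** [23] There is a channel that maps $\tau^{\otimes N}$, for every $\tau$ of rank at most $k$, to $\mathbb E\,\psi^{\otimes N}$. Here $\psi$ is a uniformly random purification of $\tau$ with a $k$-dimensional purifying system.

## III. Lower Bounds and a Donsker–Varadhan Representation

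The Donsker–Varadhan bound in MINE refers to the product of the unknown marginals. Replacing that product by the worst product state gives a bound that is affine in $\rho$, and hence can be estimated by a sample mean. Legendre duality, used as in [9, 10], identifies the best such bound.

**Proposition 1.** *With $T$ ranging over Hermitian matrices and $\alpha,\beta$ over full-rank states,*

$$2E_{\rm csq}(\rho)=\sup_T\,\inf_{\alpha,\beta}\Big[\operatorname{Tr}\rho T-\ln\operatorname{Tr}e^{T+\ln(\alpha\otimes\beta)}\Big].$$

*Proof.* We have $I(\sigma)=\inf_{\alpha,\beta}D(\sigma\|\alpha\otimes\beta)$. By the Gibbs variational principle, the Legendre transform of $I$ is therefore $\sup_{\alpha,\beta}\ln\operatorname{Tr}e^{T+\ln(\alpha\otimes\beta)}$. Transforming again gives the convex envelope of $I$, which is $2E_{\rm csq}$. ∎

We next show that this value can be certified with few copies, whatever the rank of $\rho$. Put

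$$\omega(x)=4x\ln d+3g(x),\qquad \varepsilon_N=\omega\Big(\sqrt{2\ln(1/\delta)/N}\Big).$$

Then $\varepsilon_N=O(\ln(dN)/\sqrt N)$, which is $O(1)$ for $N\ge\ln^2d$. The following lemma combines the continuity argument of [19] with the Le Cam–Birgé test for convex hypotheses (see [24] for quantum versions).

**Lemma 2.** *Let $\Phi$ be $-2E_{\rm csq}$ or one of the $G_k$. For every $\rho$ and $\varepsilon>\varepsilon_N$ there is an observable $T$ with the following property. Measure $T$ on each of $N$ copies, and accept if the sum of the outcomes is nonnegative. Then $\rho$ is accepted with probability at least $1-\delta$, and every $\sigma$ with $\Phi(\sigma)\ge\Phi(\rho)+\varepsilon$ is accepted with probability at most $\delta$.*

*Proof.* We first claim that

$$|\Phi(\rho)-\Phi(\sigma)|\le\omega\big(\sqrt{1-F(\rho,\sigma)}\big).\tag{5}$$

By Uhlmann's theorem, $\rho$ and $\sigma$ have purifications at trace distance $\sqrt{1-F}$. An optimal ensemble for $\rho$ arises from a measurement of the purifying system. For $G_k$, the measurement operators can be taken of rank at most $k$. The same measurement then produces an admissible ensemble for $\sigma$, and the two labelled ensembles have trace distance at most $\sqrt{1-F}$. Applying (K2) to $S(A|\mathsf X)$, $S(B|\mathsf X)$ and $S(AB|\mathsf X)$, and then exchanging $\rho$ and $\sigma$, proves Eq. (5).

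The set $\mathcal K=\{\sigma:\Phi(\sigma)\ge\Phi(\rho)+\varepsilon\}$ is thus compact and convex. If it is empty, take $T=0$. Otherwise let $\eta=2\ln(1/\delta)/N$. Equation (5) gives $\max_{\sigma\in\mathcal K}F(\rho,\sigma)<1-\eta$.

The expression in (K1) is convex in $Z$ and linear in $\sigma$. By Sion's minimax theorem, some $Z>0$ satisfies

$$\tfrac12\Big(\operatorname{Tr}\rho Z^{-1}+\max_{\sigma\in\mathcal K}\operatorname{Tr}\sigma Z\Big)<e^{-\eta/2}.$$

Rescale $Z$ so that both terms equal their geometric mean, and put $T=\ln Z$. By Markov's inequality, the two error probabilities are at most $(\operatorname{Tr}\rho e^{-T})^N$ and $(\operatorname{Tr}\sigma e^{T})^N$. Each is at most $e^{-N\eta/2}=\delta$. ∎

**Theorem 1 (Lower Confidence Bound).** *For every state $\rho$ and every $N\ge1$,*

$$2E_{\rm csq}(\rho)-\varepsilon_N\le\underline I_N(\rho)\le2E_{\rm csq}(\rho)+\ln(2N^2+1).$$

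*Proof.* Run the test of Lemma 2 with $\Phi=-2E_{\rm csq}$. Output $2E_{\rm csq}(\rho)-\varepsilon$ on acceptance and $0$ otherwise. Since $I\ge2E_{\rm csq}$, this is a lower confidence bound. Letting $\varepsilon\downarrow\varepsilon_N$ gives the first inequality.

For the second, write an optimal ensemble as $\rho=\int_0^1\rho_u\,du$, ordered so that $\phi(u)=I(\rho_u)$ is nondecreasing. Let $M=2N^2+1$, and draw $u_j$ uniformly from $[(j-1)/M,j/M]$, independently for $j=1,\dots,M$. Put $\sigma_j=\rho_{u_j}$ for $j<M$, put $\sigma_M=\rho_{u=0}$, and let $\sigma=\frac1M\sum_j\sigma_j$. By Eq. (4) and the monotonicity of $\phi$, every realization satisfies

$$I(\sigma)\le\frac1M\Big(\phi(0)+\sum_{j<M}\phi(u_j)\Big)+\ln M\le\int_0^1\phi\,du+\ln M=2E_{\rm csq}(\rho)+\ln M.$$

Also $\rho=\frac1M\sum_j\mathbb E\rho_{u_j}$. Expand $\mathbb E\sigma^{\otimes N}$ and $\rho^{\otimes N}$ as averages over tuples $(j_1,\dots,j_N)$. Corresponding terms agree when the indices are distinct and none equals $M$. The trace distance is therefore at most $N(N+1)/(2M)<1/2$, and Lemma 1 applies. ∎

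The same proof works with $S(\rho^A)$ in place of $I(\rho)$. The convex roof of $S(\rho^A)$ is the entanglement of formation $E_F$. Hence the best certifiable lower bound on $S(\rho^A)$, from copies of $\rho^{AB}$, lies between $E_F-\varepsilon_N$ and $E_F+\ln(2N^2+1)$, with no regularization.

## IV. Upper Bounds and Wishart Matrices

We first bound $I$ by $J_N=G_N-S_N$, whose two terms can be tested separately. The use of conjugate bases to bound Holevo quantities follows Christandl and Winter [25].

**Lemma 3.** *Every state satisfies $I\le2E_{\rm A}$ and $I\le J_N+\ln2$.*

*Proof.* Sort the eigenvalues $\lambda_i$ of $\rho$ in decreasing order and group them into consecutive blocks of length $N$, padding with zeros. Let $b(i)$ be the block containing $i$, let $a(i)$ be its position in the block, and let $q_b$ be the weight of block $b$. With $|v_i\rangle$ the eigenvectors, purify $\rho$ as

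$$\sum_i\sqrt{\lambda_i}\,|v_i\rangle^{AB}|a(i)\rangle^{E'}|b(i)\rangle^{E}.$$

Measure $E$ in the standard basis $\mathsf Z$ or the Fourier basis $\mathsf X$. Because $d_{E'}=N$, each measurement produces an ensemble for $\rho$ whose members have rank at most $N$.

The state of $E$ is $\operatorname{diag}(q)$, so $H(\mathsf Z)=H(q)$ and $H(\mathsf X)=\ln d_E$. Thus (K3) gives $I(\mathsf X{:}A)+I(\mathsf Z{:}B)\le H(q)$, and likewise with $A$ and $B$ exchanged. Adding these, we find that for one of the two bases the Holevo quantities of $A$ and $B$ sum to at most $H(q)$. Hence

$$G_N(\rho)\ge S(\rho^A)+S(\rho^B)-H(q).\tag{6}$$

For $N=1$ we have $H(q)=S(\rho)$, which proves the first claim.

In general, put $q'_1=1/2$ and $q'_b=q_{b-1}/2$ for $b>1$. Then $\sum_bq'_b\le1$ and $2q'_{b(i)}\ge\min\{1,N\lambda_i\}$. Therefore

$$H(q)\le-\sum_bq_b\ln q'_b\le\ln2+\sum_i\lambda_i\ln\Big(1+\frac1{N\lambda_i}\Big)=\ln2+S(\rho)-S_N(\rho).$$

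Substituting into Eq. (6) proves the second claim. ∎

For the converse we need random states with mutual information close to $J_N(\rho)$ that $N$ copies cannot distinguish from $\rho$. The next lemma shows that the Wishart ensemble nearly attains the maximum defining $G_N$, although it is built without reference to the bipartition.

**Lemma 4 (Near-Optimality of the Wishart Ensemble).** *Let $W_M=W_M(\rho)$.*

*(a) $\mathbb E\tilde S(W_M)\ge S_M(\rho)$.*

*(b) A random matrix $X\ge0$ with mean $\rho$ and rank at most $k$ satisfies $\mathbb E\tilde S(X)\le S_N(\rho)+\ln(1+k/N)$.*

*(c) If $M\ge N$, then $\mathbb E[\tilde S(W_M^A)+\tilde S(W_M^B)]\ge G_N(\rho)-4-2\ln2$.*

The proof is in Appendix A.

The birthday argument of Theorem 1 mixes about $N^2$ states. With Gaussian vectors, $O(N)$ suffice.

**Lemma 5 (Rank Reduction).** *Let $M\ge4N$, and let $P$ project onto the eigenvectors of $\rho$ with eigenvalue at most $1/N$. Put*

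$$X=(1-P)\rho+PW_M(\rho)P,\qquad\sigma=X/\operatorname{Tr}X.$$

*(a) The state $\sigma$ has rank at most $N+M$, is supported within the support of $\rho$, and satisfies*

$$\tfrac12\big\|\mathbb E\sigma^{\otimes N}-\rho^{\otimes N}\big\|_1\le3\sqrt{N/M}.$$

*(b) If $N\ge\ln^2d$, then $\mathbb E\,|I(\sigma)-\mathbb E\tilde I(X)|^2\le16$.*

The proof is in Appendix B.

**Theorem 2 (Upper Confidence Bound).** *For every state $\rho$ and every $N\ge\ln^2d$,*

$$J_N(\rho)-20\le\overline I_N(\rho)\le J_N(\rho)+O(1),\qquad |J_N(\rho)-\mathbb E\,I(\hat\rho_N)|\le8.$$

*Moreover,*

$$2E_{\rm A}(\rho)-\ln N-20\le\overline I_N(\rho)\le2E_{\rm A}(\rho)+\varepsilon_N.$$

*Proof.* We begin with the construction. Write $S_N(\tau)=\ln N-\operatorname{Tr}f(\tau)$ with $f(x)=x\ln(1+Nx)$. For $x\ge0$,

$$0\le f'(x)=\ln(1+Nx)+\frac{Nx}{1+Nx}\le\tfrac32\sqrt{Nx}.$$

Hence $\|f'(\tau)\|_2\le\frac32\sqrt N$ for every state $\tau$. Integrating along a segment gives

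$$|S_N(\sigma)-S_N(\rho)|\le\tfrac32\sqrt N\,\|\sigma-\rho\|_2.\tag{7}$$

Run two tests, each on $\lfloor N/2\rfloor$ copies and with error probability $\delta/2$. The first, from Lemma 2, rejects states with $G_N(\sigma)\ge G_N(\rho)+C_1$. The second, from (K5), rejects states with $\|\sigma-\rho\|_2>C_2/\sqrt N$. Since $N\ge\ln^2d$, we can take $C_1,C_2=O(1)$.

Output $a=J_N(\rho)+C_1+\frac32C_2+\ln2$ if both tests accept, and $\ln d$ otherwise. By Lemma 3 and Eq. (7), every $\sigma$ with $I(\sigma)>a$ lies in one of the two rejected sets. The output is therefore an upper confidence bound, and $\overline I_N(\rho)\le a$.

For the converse, take $X$ and $\sigma$ from Lemma 5 with $M=144N$. The matrices $P\Gamma$ and $(1-P)\Gamma$ are independent, so $X=\mathbb E[W_M\mid P\Gamma]$. Concavity of $\tilde S$ and Lemma 4(c) give

$$\mathbb E[\tilde S(X^A)+\tilde S(X^B)]\ge G_N(\rho)-4-2\ln2.$$

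Lemma 4(b) gives $\mathbb E\tilde S(X)\le S_N(\rho)+\ln146$. Thus $\mathbb E\tilde I(X)\ge J_N(\rho)-11$. By Lemma 5(b) and Chebyshev's inequality,

$$\Pr[I(\sigma)<J_N(\rho)-20]\le16/81<1/4.$$

The trace distance in Lemma 5(a) is at most $1/4$, so Lemma 1 yields $\overline I_N(\rho)\ge J_N(\rho)-20$.

Next, Lemma 4 with $M=k=N$, together with the definition of $G_N$, gives

$$J_N(\rho)-4-3\ln2\le\mathbb E\tilde I(W_N)\le J_N(\rho).$$

The trace of $W_N$ has mean one and variance $\operatorname{Tr}\rho^2/N$. Hence $|\mathbb E\tilde I(W_N)-\mathbb EI(\hat\rho_N)|\le(\ln d)/\sqrt N\le1$, which gives the constant $8$.

Finally, $J_N\ge2E_{\rm A}-\ln N$. The bound $\overline I_N\le2E_{\rm A}+\varepsilon_N$ follows from Lemma 2 with $\Phi=G_1$ and the inequality $I\le G_1$ of Lemma 3. ∎

## V. The Cost of Training

So far the measurement could depend on $\rho$. An estimator such as QMINE must instead learn its measurement from copies. The next theorem counts those copies, and it applies even if everything about the state is known except one local basis.

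**Theorem 3.** *Let $\rho$ be any state, and let $\rho_V=(V\otimes1)\rho(V\otimes1)^\dagger$ for a Haar-random unitary $V$ on $A$. For every $M\ge4N$ and every lower confidence bound $L$ chosen independently of $V$,*

$$\mathbb E_V\Pr\nolimits_{\rho_V}\big[L>2\ln(N+M)\big]\le\delta+3\sqrt{N/M}.$$

*Proof.* Let $\psi^{ABE}$ purify $\rho$, with $d_E=d$, and put $\tau=\psi^{BE}$. Lemma 5(a), applied to $\tau$, gives a random state $\tau'$ of rank at most $\min\{N+M,d_A\}$.

Apply the channel (K6), with purifying system $A$, to $\tau^{\otimes N}$ and to $\mathbb E\tau'^{\otimes N}$, and then discard the copies of $E$. The first input becomes $\mathbb E_V\rho_V^{\otimes N}$. The second becomes a mixture of states $\sigma^{\otimes N}$ with $\operatorname{rank}\sigma^A\le N+M$, and hence $I(\sigma)\le2\ln(N+M)$. On this mixture the event in question has probability at most $\delta$. The two outputs have trace distance at most $3\sqrt{N/M}$. ∎

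Certifying mutual information $a$ without knowledge of the local basis thus takes $\Omega(e^{a/2})$ copies in total, for any ansatz and any optimizer.

All the indistinguishable states constructed in Theorems 1–3 have rank at most that of $\rho$. In Theorem 3 this is because $\tau'^E$ is supported within the support of $\psi^E$. The three limitations therefore persist when the rank is bounded in advance, as it is in [6].

## VI. Examples

Throughout this section $N\ge\ln^2d$. Propositions 2 and 3 are proved in Appendix C.

### A. Optimality of the Logarithmic Terms

Let $\kappa_m=\frac1m\sum_{x=1}^m|xx\rangle\langle xx|$ be the perfectly correlated classical state.

**Proposition 2.** *Let $\rho=\tau\otimes\kappa_m$, where $\tau$ is any bipartite state. Then*

$$\underline I_N(\rho)\ge2E_{\rm csq}(\tau)+\min\{\ln m,2\ln N\}-O(1).$$

Since $E_{\rm csq}(\rho)\le E_{\rm csq}(\tau)$, the choice $m=N^2$ shows that the term $2\ln N$ in Theorem 1 is attained.

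**Proposition 3.** *Write $S_C=S(\rho^C)$, and suppose $S_C\le-\ln\operatorname{Tr}(\rho^C)^2+\gamma$ for $C=A,B,AB$. Then*

$$\overline I_N(\rho)=\min\big\{2S_A,\ 2S_B,\ S_A+S_B-\min\{S_{AB},\ln N\}\big\}+O(1+\gamma).$$

The maximally mixed state with $d_A=d_B$ and $N\le d$ shows that the term $\ln N$ in Theorem 2 is attained.

These results settle both endpoints for mixed stabilizer states of qubits. Proposition 3 applies to them with $\gamma=0$. Up to local unitaries and uncorrelated local factors, such a state consists of $e$ Bell pairs and $c$ perfectly correlated bits [26]. The Bell pairs give $2E_{\rm csq}=2e\ln2$, while $I=(2e+c)\ln2$. Theorem 1 and Proposition 2 then give

$$\underline I_N=2e\ln2+\min\{c\ln2,2\ln N\}+O(1).$$

### B. Random States of Rank r

QMINE was tested on random states of prescribed rank [6]. To model these, let $d_A=d_B=D$, and let $\rho$ be maximally mixed on a Haar-random subspace of dimension $r\le d/\ln^3d$.

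With probability tending to one as $D\to\infty$, every pure state in this subspace has entanglement entropy at least $\ln D-O(1)$ [27, Theorem IV.1]. By concavity, every state supported there has $S_A+S_B\ge\ln d-O(1)$. It also has $S_{AB}\le\ln r$. Hence

$$2E_{\rm csq}(\rho)\ge\ln(d/r)-O(1),\qquad G_N(\rho)=\ln d-O(1),\qquad S_N(\rho)=-\ln(1/r+1/N).$$

This gives the last row of Table I.

| State on $\mathbb C^D\otimes\mathbb C^D$ | $I$ | $\underline I_N$ | $\overline I_N$ |
|---|---|---|---|
| Maximally entangled | $2\ln D$ | $2\ln D$ | $2\ln D$ |
| Classically correlated, $\kappa_D$ | $\ln D$ | $\ln\min\{D,N^2\}$ | $2\ln D-\ln\min\{D,N\}$ |
| Maximally mixed | $0$ | $0$ | $2\ln D-\ln\min\{D^2,N\}$ |
| Random, rank $r$ | $2\ln D-\ln r$ | $2\ln D-\ln r$ | $2\ln D-\ln\min\{r,N\}$ |

**Table I.** Best confidence bounds, up to additive constants.

For these random states, tailored measurements certify a constant-accuracy lower bound from $O(\ln^2d)$ copies. A matching upper bound needs $\Omega(r)$ copies, and $O(r+\ln^2d)$ suffice. If the subspace is unknown, Theorem 3 shows that the lower bound alone needs $\Omega(\sqrt{d/r})$ copies.

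## VII. Conclusions

With subexponentially many copies, the certifiable range of the quantum mutual information is $[2E_{\rm csq},2E_{\rm A}]$ to leading order. Single-copy observables reach these endpoints, and joint measurements improve them by at most $2\ln N+O(1)$ and $\ln N+O(1)$. Exceeding the classical ceiling on lower bounds requires both entanglement and knowledge of the local bases.

The upper endpoint is determined to within a constant for every state. For a general state, the lower endpoint is determined only to within $2\ln N+O(1)$, and an analogue of Eq. (3) for it remains open. Our results also count only copies. We do not bound the circuit size of the observable in Lemma 2 or the time needed to find it.

## Appendix

### A. Proof of Lemma 4

(a) Let $W=W_M$, $t=\operatorname{Tr}W$ and $Q=\rho+1/M$. Expanding in the eigenbases of $W$ and $Q$ and using $\ln x\le x-1$ gives

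$$\operatorname{Tr}W(\ln W-\ln Q)\le\operatorname{Tr}W^2Q^{-1}-t.$$

By Wick's formula, $\mathbb EW^2=\rho^2+\rho/M=\rho Q$, so the right side has mean zero. Thus $-\mathbb E\operatorname{Tr}W\ln W\ge S_M(\rho)$. The claim follows because $\tilde S(W)=-\operatorname{Tr}W\ln W+t\ln t$ and $\mathbb E\,t\ln t\ge0$.

(b) Let $Q=\rho+1/N$. If a state $\sigma$ has at most $k$ nonzero eigenvalues $\mu_i$, with eigenvectors $|i\rangle$, then Jensen's inequality, used twice, gives

$$S(\sigma)+\operatorname{Tr}\sigma\ln Q\le\sum_i\mu_i\ln\frac{\langle i|Q|i\rangle}{\mu_i}\le\ln\sum_i\langle i|Q|i\rangle\le\ln(1+k/N).$$

Take $\sigma=X/\operatorname{Tr}X$, multiply by $\operatorname{Tr}X$, and average.

(c) For a rectangular matrix $V$, put $\mathcal E(V)=\tilde S(VV^\dagger)$. Then $\frac{d}{dp}\|V\|_p^2=-\frac12\mathcal E(V)$ at $p=2$. Inequality (K4) is an equality at $p=2$, so differentiating from the left gives

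$$\tfrac12\big[\mathcal E(V+V')+\mathcal E(V-V')\big]\ge\mathcal E(V)+\mathcal E(V')-2\|V'\|_2^2.$$

By induction, independent Gaussian matrices $V_x$ of mean zero satisfy

$$\mathbb E\,\mathcal E\Big(\sum_xV_x\Big)\ge\sum_x\mathbb E\,\mathcal E(V_x)-2\sum_x\mathbb E\|V_x\|_2^2.\tag{8}$$

Let $\{p_x,\rho_x\}$ attain $G_N(\rho)$. Reshape $Y=\rho^{1/2}\Gamma/\sqrt M$ into a $d_A\times d_BM$ matrix $V(\rho)$, so that $V(\rho)V(\rho)^\dagger=W_M(\rho)^A$. Comparing covariances shows that $V(\rho)$ has the law of $\sum_x\sqrt{p_x}\,V(\rho_x)$ with independent summands. Equation (8) gives

$$\mathbb E\tilde S(W_M(\rho)^A)\ge\sum_xp_x\,\mathbb E\tilde S(W_M(\rho_x)^A)-2.\tag{9}$$

Each $\rho_x$ has at most $M$ nonzero eigenvalues $\lambda_i$. Monotonicity of the Holevo quantity under partial trace, part (a), and Jensen's inequality give

$$S(\rho_x^A)-\mathbb E\tilde S(W_M(\rho_x)^A)\le S(\rho_x)-\mathbb E\tilde S(W_M(\rho_x))\le\sum_i\lambda_i\ln\Big(1+\frac1{M\lambda_i}\Big)\le\ln2.$$

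Insert this into Eq. (9), and add the corresponding inequality for $B$. ∎

### B. Proof of Lemma 5

The proof uses a tilted law and Jucys–Murphy elements. These tools also appear in the lower bounds of [1, 4].

Put $\rho_1=P\rho$, $t=\operatorname{Tr}X$ and $\theta=N/M\le1/4$. Fewer than $N$ eigenvalues of $\rho$ exceed $1/N$, which gives the rank bound. The support claim is immediate. We also have $\mathbb Et=1$, $\operatorname{Tr}\rho_1^2\le1/N$ and $\operatorname{Tr}\rho_1^3\le1/N^2$.

(a) Let $\lambda_i$ be the eigenvalues of $\rho_1$. For $0\le s\le2N$ we have $s\lambda_i/M\le1/2$, and therefore

$$\ln\mathbb Et^s\le\ln\mathbb Ee^{s(t-1)}=M\sum_i\Big[-\ln\Big(1-\frac{s\lambda_i}M\Big)-\frac{s\lambda_i}M\Big]\le\frac{s^2}{NM}.$$

Hence $z=\mathbb Et^N$ lies in $[1,e^\theta]$, and $\mathbb Et^{2N}\le e^{4\theta}$. Define the state

$$\Omega=\frac{\mathbb EX^{\otimes N}}{z}=\mathbb E\Big[\frac{t^N}{z}\,\sigma^{\otimes N}\Big].$$

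By the Cauchy–Schwarz inequality,

$$\tfrac12\|\Omega-\mathbb E\sigma^{\otimes N}\|_1\le\tfrac12\mathbb E|t^N/z-1|\le\tfrac12\sqrt{e^{4\theta}-1}\le2\sqrt\theta.\tag{10}$$

It remains to compare $\Omega$ with $\rho^{\otimes N}$. Let $(i\,l)$ denote the swap of tensor factors $i$ and $l$. Wick's formula and Jucys' identity [28] give

$$\mathbb E(\Gamma\Gamma^\dagger)^{\otimes k}=\sum_{\pi\in\mathfrak S_k}M^{\#\text{cycles}(\pi)}\pi=\prod_{l=1}^k\Big(M+\sum_{i<l}(i\,l)\Big),$$

and the factors in the product commute. Expand $X^{\otimes N}$ according to which tensor factors lie in the range of $P$, and apply this identity to those factors. With $P_i$ denoting $P$ on factor $i$, we obtain

$$\mathbb EX^{\otimes N}=\rho^{\otimes N}\prod_{l=1}^N\Big(1+\frac{R_l}M\Big),\qquad R_l=\sum_{i<l}P_iP_l\,(i\,l).$$

The $R_l$ are Hermitian, have norm at most $N$, and commute with each other and with $\rho^{\otimes N}$. Their moments in the state $\rho^{\otimes N}$ are

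$$\langle R_l\rangle=(l-1)\operatorname{Tr}\rho_1^2\ge0,$$

$$\langle R_l^2\rangle=(l-1)(\operatorname{Tr}\rho_1)^2+(l-1)(l-2)\operatorname{Tr}\rho_1^3\le N.$$

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$D(\rho^{\otimes N}\|\Omega)=\ln z-\sum_l\big\langle\ln(1+R_l/M)\big\rangle\le\theta+\theta^2.$$

Pinsker's inequality gives $\frac12\|\rho^{\otimes N}-\Omega\|_1\le\sqrt\theta$. Together with Eq. (10), this proves (a).

(b) Let $y_j$ be the columns of $Y$, and put $X_j=X-Py_jy_j^\dagger P$ and $w_j=\|Py_j\|^2$. Then $X_j$ is independent of $y_j$, and

$$\mathbb Ew_j\le1/M,\qquad\mathbb Ew_j^2\le2/M^2,\qquad\mathbb E\operatorname{Tr}X_j\le1.$$

Apply Eq. (4) to the two summands of $X=X_j+Py_jy_j^\dagger P$. The binary entropy is at most $2\sqrt{x(1-x)}$, so

$$|\tilde I(X)-\tilde I(X_j)|\le w_j\ln d+2\sqrt{w_j\operatorname{Tr}X_j}.$$

The Efron–Stein inequality now gives

$$\operatorname{Var}\tilde I(X)\le\sum_j\mathbb E|\tilde I(X)-\tilde I(X_j)|^2\le\frac{4\ln^2d}M+8\le9.$$

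Also $|I(\sigma)-\tilde I(X)|\le|t-1|\ln d$, which has mean square at most $(\ln^2d)/M\le1$. The triangle inequality in $L^2$ proves (b). ∎

### C. Details on the Examples

*Proof of Proposition 2.* We may assume $N\ge4$, since otherwise $\ln d\le2$. Let $\tau$ act on $A_1B_1$ and $\kappa_m$ on $A_2B_2$. For an arbitrary state $\sigma$, measure $A_2$ and $B_2$ in the standard basis, with outcomes $\mathsf X$ and $\mathsf Y$. Data processing and the chain rule give

$$I(\sigma)\ge I(\mathsf X{:}\mathsf Y)+I(A_1{:}B_1|\mathsf{XY})\ge H(\mathsf X)-H(\mathsf X|\mathsf Y)+2E_{\rm csq}(\sigma^{A_1B_1}).\tag{11}$$

On $k=\lfloor N/2\rfloor$ copies, run the test of Lemma 2 for $\tau$, with $\Phi=-2E_{\rm csq}$ and error $\delta/2$. On another $k$ copies, require $\mathsf X=\mathsf Y$ every time and run the standard collision test. That is, require the number $C$ of pairs with equal $\mathsf X$ to be at most $2\mu_0/\delta$, where $\mu_0=\binom k2/m$. By Markov's inequality, $\rho$ passes all the tests with probability at least $1-\delta$.

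Suppose $\sigma$ passes with probability greater than $\delta$. Then $E_{\rm csq}(\sigma^{A_1B_1})\ge E_{\rm csq}(\tau)-O(1)$. Also $\Pr[\mathsf X\ne\mathsf Y]\le\ln(1/\delta)/k$, so $H(\mathsf X|\mathsf Y)=O(1)$ by Fano's inequality.

Let $q$ be the law of $\mathsf X$, and put $\mu=\mathbb EC=\binom k2\sum_xq_x^2$. We have

$$\operatorname{Var}C\le\mu+k(k-1)(k-2)\sum_xq_x^3\le\mu+(2\mu)^{3/2}.$$

Chebyshev's inequality forces $\mu=O(1+\mu_0)$. Hence

$$H(\mathsf X)\ge-\ln\sum_xq_x^2\ge\min\{\ln m,2\ln N\}-O(1).$$

By Eq. (11), outputting the claimed value on acceptance, and $0$ otherwise, is a lower confidence bound. ∎

*Proof of Proposition 3.* Put $\ell=\ln N$. A state of rank at most $N$ has $|S_A-S_B|\le\ell$ by the Araki–Lieb inequality. With concavity of the entropy, this gives

$$G_N(\rho)\le\min\{S_A,S_B+\ell\}+\min\{S_B,S_A+\ell\}.\tag{12}$$

In the other direction, Jensen's inequality and Wick's formula give

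$$\mathbb E\tilde S(W_N^A)\ge-\ln\mathbb E\operatorname{Tr}(W_N^A)^2=-\ln\Big(\operatorname{Tr}(\rho^A)^2+\frac{\operatorname{Tr}(\rho^B)^2}N\Big),$$

and likewise for $B$. So Eq. (12) is tight to within $2\gamma+2\ln2$. Similarly,

$$\min\{S_{AB},\ell\}\ge S_N(\rho)\ge-\ln(\operatorname{Tr}\rho^2+1/N)\ge\min\{S_{AB},\ell\}-\gamma-\ln2.$$

Assume $S_A\ge S_B$. Then

$$J_N(\rho)=\min\{S_A+S_B,\,2S_B+\ell\}-\min\{S_{AB},\ell\}+O(1+\gamma).$$

If $\ell\le S_{AB}$, this is the stated expression. If $\ell>S_{AB}$, both reduce to $I(\rho)$, because $S_A\le S_B+S_{AB}$. Theorem 2 completes the proof. ∎

## References

[1] M. Fanizza, R. O'Donnell and C. Wadhwa, *Spectrum estimation is almost as hard as tomography*, arXiv:2607.29680.

[2] Q. Wang, *A unified complexity framework for quantum property testing*, arXiv:2608.02600.

[3] S. T. Flammia and R. O'Donnell, *Quantum chi-squared tomography and mutual information testing*, arXiv:2305.18519.

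[4] P. Svetlichnyy, *Quantum and classical independence testing in Hellinger distance and mutual information*, arXiv:2612.33670.

[5] M. I. Belghazi et al., *Mutual information neural estimation*, ICML (2018).

[6] M. Shin, J. Lee and K. Jeong, *Estimating quantum mutual information through a quantum neural network*, arXiv:2306.14566.

[7] Z. Goldfeld, D. Patel, S. Sreekumar and M. M. Wilde, *Quantum neural estimation of entropies*, arXiv:2307.01171.

[8] D. McAllester and K. Stratos, *Formal limitations on the measurement of mutual information*, AISTATS (2020), arXiv:1811.04251.

[9] J. Eisert, F. G. S. L. Brandão and K. M. R. Audenaert, *Quantitative entanglement witnesses*, arXiv:quant-ph/0607167.

[10] O. Gühne, M. Reimpell and R. F. Werner, Phys. Rev. Lett. **98**, 110502 (2007).

[11] K. Kuroiwa, R. Takagi, G. Adesso and H. Yamasaki, arXiv:2310.09321.

[12] E. Wakakuwa, *Communication cost for non-Markovianity of tripartite quantum states*, arXiv:1904.08852.

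[13] A. M. Childs, A. W. Harrow and P. Wocjan, *Weak Fourier–Schur sampling, the hidden subgroup problem, and the quantum collision problem*, STACS (2007).

[14] S. Aaronson et al., *Quantum pseudoentanglement*, arXiv:2211.00747.

[15] R. R. Tucci, arXiv:quant-ph/0202144; D. Yang et al., IEEE Trans. Inf. Theory **55**, 3375 (2009).

[16] D. P. DiVincenzo et al., *Entanglement of assistance*, arXiv:quant-ph/9803033.

[17] R. Jozsa, D. Robb and W. K. Wootters, Phys. Rev. A **49**, 668 (1994).

[18] P. M. Alberti, Lett. Math. Phys. **7**, 25 (1983).

[19] A. Winter, Commun. Math. Phys. **347**, 291 (2016).

[20] M. Berta, M. Christandl, R. Colbeck, J. M. Renes and R. Renner, Nat. Phys. **6**, 659 (2010).

[21] K. Ball, E. A. Carlen and E. H. Lieb, Invent. Math. **115**, 463 (1994).

[22] C. Bădescu, R. O'Donnell and J. Wright, *Quantum state certification*, STOC (2019), arXiv:1708.06002.

[23] E. Tang, J. Wright and M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622, Lemma 2.11.

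[24] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee and Y. Peres, *Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements*, arXiv:1308.6702.

[25] M. Christandl and A. Winter, IEEE Trans. Inf. Theory **51**, 3159 (2005).

[26] S. Bravyi, D. Fattal and D. Gottesman, J. Math. Phys. **47**, 062106 (2006).

[27] P. Hayden, D. W. Leung and A. Winter, *Aspects of generic entanglement*, Commun. Math. Phys. **265**, 95 (2006).

[28] A.-A. A. Jucys, Rep. Math. Phys. **5**, 107 (1974).
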